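# Selective Judging in Multi-Turn Semantic Caching: A Sixth-Root Law for the Label Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache that learns when a stored response may be reused pays for that knowledge in judge calls. Atalar et al. (2026b) judge a random fraction $\zeta$ of reuses. Their regret bound grows as $\zeta^{-1/2}$, the dependence known to be optimal for multi-armed and linear bandits. We determine how far it can be improved when the cache chooses which reuses are judged. With $m$ recurring states, $k$ cache entries, $N$ requests and $\zeta N\ge k^2m^2$ labels, the minimax regret is
$$\tilde\Theta\big(m\sqrt N\,\zeta^{-1/6}+\sqrt{kmN/\zeta}\big),$$
against $\tilde\Theta(m\sqrt{N/\zeta})$ for random judging. We also find both minimax rates for Lipschitz risks in dimension $p$. There, if judge calls count toward the regret, selection lowers the optimal exponent of $N$ from $D/(D+1)$ to $D^2/(D^2+D+1)$, where $D=2p+2$. The upper bounds allow dependent turns and unknown costs and arrivals. The lower bounds hold for single-turn traffic with known costs and arrivals.

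## 1 Introduction

A semantic cache answers a request to a large language model (LLM) with a response stored for an earlier request. In conversations, embedding distance is a weak guide to whether this is acceptable, so Atalar et al. (2026b) learn the *reuse risk* from a judge. Each label is another LLM call or a question to the user, and their algorithm CLCB-LS-MT therefore labels each reuse only with probability $\zeta$. The risk term of their Theorem 5.1 is proportional to $\zeta^{-1/2}$. With $m$ recurring states, the estimates in their Corollary 5.2(b) put it at order $m^2\sqrt{N/\zeta}$.

For multi-armed and linear bandits, the factor $\zeta^{-1/2}$ is optimal even if the learner chooses which rewards to observe (Efroni et al., 2021). We show that caching obeys a different law (Table 1).

**Table 1.** Minimax regret up to logarithmic factors, with $D=2p+2$.

| Setting | Uniform judging | Selective judging |
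|---|---|---|
| $m$ recurring states | $m\sqrt N\,\zeta^{-1/2}$ | $m\sqrt N\,\zeta^{-1/6}+\sqrt{kmN/\zeta}$ |
| Lipschitz, dimension $p$ | $N^{1-\frac1D}\zeta^{-\frac1D}$ | $N^{1-\frac1D}\zeta^{-\frac1{D(D+1)}}+N(\zeta N)^{-\frac1{p+2}}$ |
| Lipschitz, priced labels | $N^{\frac D{D+1}}$ | $N^{\frac{D^2}{D^2+D+1}}$ |

The reason is that a cache makes two decisions: which responses to store, and how to route each request. The value of a stored response is an average over states. Estimating it to accuracy $\epsilon$ requires accurate risks only on a random sample of states, so few labels suffice.

Those labels come from live traffic, however. To collect $\epsilon^{-2}$ of them on one state, a response must stay cached for about $m/\epsilon^2$ rounds, and trying all responses takes $m^2/\epsilon^2$ rounds. Meanwhile the other states are routed with the accuracy that the budget buys for all pairs, $a=m/\sqrt{\zeta N}$. Minimizing $N\epsilon+am^2/\epsilon^2$ over $\epsilon$ gives $m\sqrt N\zeta^{-1/6}$. We prove that this trade-off is attainable and unavoidable. Our contributions are:

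- **Online learning** (Section 3): the algorithm PE-SC, which eliminates caches by concentrating labels on shrinking random panels of states.
- **Lower bounds** (Section 4): instances on which no labeling rule can evaluate a response quickly, and on which each round spent evaluating it incurs routing errors.
- **Minimax rates** (Section 5): matching bounds for every entry of Table 1. We also show that giving every pair an equal share of the labels does no better than uniform judging.

**Related work.** Liu et al. (2025) and Atalar et al. (2026a) learn caches when the mismatch cost is known, so they need no judge. Atalar et al. (2026b) is the closest work, and it gives upper bounds on regret only. Systems such as vCache (Schroeder et al., 2025) and Krites (Singh et al., 2026) choose what to verify but do not study minimax regret. Limited feedback in online learning is studied by Cesa-Bianchi et al. (2005), Seldin et al. (2014) and Efroni et al. (2021), whose worst-case bounds scale with the inverse square root of the number of labels.

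Our tools have known sources. Kong et al. (2020) show that the value of an optimal policy can be cheaper to learn than the policy. Our panels apply multilevel Monte Carlo (Giles, 2008), which Grill et al. (2016) and Giles and Goda (2017) use in related forms for expectations of maxima when a simulator is available. We combine it with phased elimination (Even-Dar et al., 2006). The lower bounds use the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011), and change-of-measure arguments as in Auer et al. (2002). The new element is the conflict between evaluation time and routing accuracy, which produces the exponents above.

## 2 System Model

### 2.1 Serving and Regret

**Conversations.** We use the model of Atalar et al. (2026b) with one key and risk price $\gamma=1$. Conversations are i.i.d. sequences $(Z_1,\dots,Z_T)$ of states in $\mathcal Z$, with $1\le T\le T_{\max}$. Turns may be arbitrarily dependent, and their unknown law is unaffected by how requests are served. The per-request law is
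$$P(A):=\mathbb E\Big[\sum_{t\le T}\mathbf 1\{Z_t\in A\}\Big]\Big/\,\mathbb E[T].$$
As in Liu et al. (2025), the set $\mathcal Z$ is known and any state may be inserted into the cache.

**Rounds.** An LLM call at $z$ has unknown expected cost $c(z)\in(0,1]$. Reusing the response of $u$ at $z$ has unknown risk $\rho(z,u)\in[0,1]$. We treat the LLM as option $0$ and write $\rho(z,0):=c(z)$.

In round $n$ the system fixes a cache $M_n$ of at most $k$ states, sees $z_n$, and serves it with some $u_n\in M_n\cup\{0\}$. The round's observation lies in $[0,1]$ and has mean $\rho(z_n,u_n)$ given the past, $z_n$ and $u_n$. An LLM call always reveals it. A reuse reveals it only if it is judged, and we then call it a *label*.

**Regret.** Let $\mathcal L^*:=\inf_{|M|\le k}\mathbb E_{Z\sim P}\min_{u\in M\cup\{0\}}\rho(Z,u)$. With $M_0=\emptyset$,
$$\mathrm{Reg}(N):=\mathbb E\sum_{n=1}^N\Big[\rho(z_n,u_n)+\sum_{u\in M_n\setminus M_{n-1}}c(u)\Big]-N\mathcal L^*.$$
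This is the regret of Atalar et al. (2026b) with approximation factor $\alpha=1$. Our upper bounds therefore hold for every $\alpha\ge1$. The lower bounds need $\alpha=1$, since a larger factor subtracts the linear term $(\alpha-1)N\mathcal L^*$.

A *policy* $\pi$ is a cache together with a serving option $\pi(z)$ for each state. Its *excess* is $\Delta(\pi):=\mathbb E_{Z\sim P}\,\rho(Z,\pi(Z))-\mathcal L^*\in[0,1]$.

### 2.2 Judging Protocols and Instance Classes

Fix $\zeta\in(0,1]$ and let $B:=\zeta N$.

- Under **uniform judging**, each reuse is labeled independently with probability $\zeta$. This is Assumption 5(a) of Atalar et al. (2026b).
- Under **selective judging**, the system decides which of its reuses are labeled. It may use at most $B$ labels in expectation on each instance.

Uniform judging is a special case of selective judging. We consider two classes of instances.

**Assumption 1 (Recurring states).** $|\mathcal Z|\le m$.

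**Assumption 2 (Lipschitz risks).** $\mathcal Z$ lies in a Euclidean space, and $c$ and $\rho$ are 1-Lipschitz in each argument. For an integer $p\ge1$ and a constant $0<c_0\le(2\sqrt p)^{-p}/(8k)$, we have $P(\|Z-z\|_2\le r)\ge c_0r^p$ for all $z\in\mathcal Z$ and $r\le1$.

Assumption 2 keeps the regularity and intrinsic-dimension conditions of Atalar et al. (2026b) and omits their kernel assumption. Our lower bounds for this class therefore do not conflict with their kernel-based rates. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors.

## 3 Online Learning with Selective Judging

### 3.1 Algorithm Design of PE-SC

An *$\eta$-partition* is a known finite partition of $\mathcal Z$ such that $c$ varies by at most $\eta$ on each cell, and $\rho$ by at most $\eta$ on each product of two cells.

PE-SC (panel elimination for semantic caching) takes two powers of two, a cache accuracy $\epsilon\le1/2$ and a routing accuracy $a\in[\epsilon,1]$. It also takes an $\epsilon$-partition $V_1,\dots,V_m$ that refines an $a$-partition with $m'$ cells. Choose representatives $z_i\in V_i$ and let $w_i:=P(V_i)$. The algorithm caches only representatives and routes by cell. Set $\Lambda:=\lceil3\ln(4mN/\epsilon)\rceil$.

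To draw a cell from $w$, it picks $t$ uniformly from $[T_{\max}]$ and records the cell of turn $t$ of the next conversation. If that conversation has fewer than $t$ turns, it tries again.

**Algorithm 1: PE-SC**

1. Let $\pi$ always call the LLM. For $\eta=\frac12,\frac14,\dots,\epsilon$, run Lines 2–4.
2. Serve with $\pi$ until $m\Lambda/\eta^2$ cells are drawn. Let $Q_0$ be their empirical law.
3. $\pi\gets$ Eliminate(all caches, the $a$-partition, $\max\{a,\eta\}$).
4. $\pi\gets$ Eliminate($\{$the cache of $\pi\}$, the $\epsilon$-partition, $\eta$).
5. After the last value of $\eta$, serve with $\pi$. Stop whenever round $N$ is reached.

Line 3 selects a cache and Line 4 learns how to route with it. Eliminate works in levels $h$, with accuracy $e_h:=2^{-h}$ and sample size $s_h:=\Lambda4^h$.

Each level uses a partition to group the pairs $(i,j)\in[m]\times\{0,\dots,m\}$ into *blocks*. Two pairs share a block if their first coordinates share a cell, and their second coordinates share a cell or are both $0$. Blocks start each level empty. A block is *complete* once it holds $s_h$ observations, and $\hat R^h_{ij}$ denotes their mean.

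For each cache $M$ and cell $i$, Eliminate keeps a shortlist $O_M(i)$ of options, an estimate $\hat g^h_M(i)$ of the best option's loss, and a status, *live* or *retired*. A live cell is *pending* for $M$ if $(i,j)$ lies in an incomplete block for some $j\in O_M(i)$. We write $Q[f]:=\sum_iQ(i)f(i)$.

**Algorithm 2: Eliminate$(\mathcal F,\mathcal P,\tau)$**

1. For all $M\in\mathcal F$ and $i\in[m]$, make $i$ live and set $O_M(i)=M\cup\{0\}$, $\hat g^0_M(i)=0$ and $\widehat{\mathcal L}_0(M)=0$. For $h=1,\dots,\log_2(1/\eta)$, run Lines 2–5.
2. *Panel.* If $e_h\ge\tau$, the level is *full*: set $Q_h=Q_0$ and form blocks from $\mathcal P$. Otherwise let $Q_h$ be the empirical law of $q_h:=4k\Lambda e_h^2/\eta^2$ independent draws from $Q_{h-1}$, and form blocks from the $\epsilon$-partition.
3. *Explore.* While some $M\in\mathcal F$ has pending cells of $Q_h$-mass above $\eta/e_h$, install $M$ and use the following policy until the end of the first conversation in which a block becomes complete.
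   - Serve each pending cell in $\operatorname{supp}Q_h$ with a shortlisted option whose block is incomplete. Request and record observations while that block is incomplete.
   - Serve every other cell with any shortlisted option, without a label.
4. *Update.* For each $M\in\mathcal F$, retire its pending cells. For every retired cell set $\hat g^h_M(i)=\hat g^{h-1}_M(i)$. For every live cell set $\hat g^h_M(i)=\min_{j\in O_M(i)}\hat R^h_{ij}$, and remove from $O_M(i)$ each $j$ with $\hat R^h_{ij}>\hat g^h_M(i)+4e_h$.
5. *Eliminate.* Set $\widehat{\mathcal L}_h(M)=\widehat{\mathcal L}_{h-1}(M)+Q_h[\hat g^h_M-\hat g^{h-1}_M]$ and $\delta_h:=8h\eta+2e_h$. Remove from $\mathcal F$ each cache whose score $\widehat{\mathcal L}_h$ exceeds the smallest by more than $2\delta_h$.
6. After the last level, return any $M\in\mathcal F$ with any shortlisted routing.

Once levels stop being full, each needs four times as many labels per pair as the last, on a panel a quarter of the size. The label cost per level thus stays constant. Retirement avoids installing a cache for the sake of a few cells. The algorithm enumerates caches, so it runs in polynomial time for fixed $k$. For general $k$, even exact optimization with known parameters is NP-hard (Liu et al., 2025).

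### 3.2 Theoretical Results

**Theorem 3.1 (Regret and labels of PE-SC).** PE-SC requests $\tilde O(m'^2/a^2+km/\epsilon^2)$ labels. If its requests are granted, then
$$\mathrm{Reg}(N)=\tilde O\Big(N\epsilon+\frac{a\,m^2}{\epsilon^2}+\frac{T_{\max}m^2}{\epsilon}+km^2\Big).$$
Under uniform judging, the same bound holds with the two middle terms divided by $\zeta$.

The four terms account for the final policy, routing during the search, dependent turns and insertions. In the label count, the number of *pairs* appears only at the coarse accuracy $a$. At accuracy $\epsilon$ the count is linear in $m$. The proof is in Appendix A.

## 4 Lower Bounds

Let $K'$ divide $K$, and let $0<b\le a\le1/(16k)$. The instances in $\mathcal H(K,K',a,b)$ have $T\equiv1$, $c\equiv1/2$ and independent Bernoulli labels. There are four families of states, each with mass $1/4$ spread uniformly:

- *anchors* $v_1,\dots,v_k$;
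- *sources* $u_1,\dots,u_K$, split into $K'$ groups of equal size;
- *probes* $y_1,\dots,y_K$;
- *twins* $x_{l,+}$ and $x_{l,-}$ for $l\in[K']$.

The parameters are numbers $\xi_{ij}\in[-1,1]$ and a sign $\sigma_{l,G}\in\{\pm1\}$ for each $l$ and each group $G$. The risks are
$$\rho(v_t,v_t)=0\ \ (t<k),\qquad\rho(y_i,u_j)=\tfrac12-b\,\xi_{ij},\qquad\rho(x_{l,\pm},u_j)=\tfrac12\mp a\,\sigma_{l,G}\ \ (j\in G),$$
and all other risks equal $1$.

The anchors occupy all but one cache slot. The probes determine which source deserves the last slot, and a source must be held for a long time before they reveal anything about its value. The twins contribute equally to the value of every source, but realizing that contribution requires knowing the signs. With few labels, the system misroutes the twins during most of its search.

**Theorem 4.1 (Cost of the search).** There are absolute constants $K_0,c_1>0$ such that for $K\ge K_0$, the worst-case regret of every algorithm on $\mathcal H(K,K',a,b)$ satisfies the following.

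(a) Under selective judging with $B\le(K'/(16a))^2$,
$$\mathrm{Reg}(N)\ge c_1\min\Big\{\frac{aK^2}{b^2},\ \frac{Nb}{\ln K}\Big\}.$$

(b) Under uniform judging with $B\le(K/(16b))^2$, we have $\mathrm{Reg}(N)\ge c_1Nb/\ln K$. The same holds for any algorithm that never takes more than $1/(16b^2)$ labels on one pair.

The two quantities in (a) mirror the first two terms of Theorem 3.1. The label cost $km/\epsilon^2$ is necessary by a standard argument.

**Lemma 4.2 (Cost of routing).** Let $k'\le k$, $b\le1/16$ and $B\le k'K/(16b)^2$. Under selective judging, every algorithm has regret at least $Nb/8$ on some instance with $K+k'$ states.

Both results are proved in Appendix B.

## 5 Minimax Rates

In this section $N\ge2$ and $T_{\max}$ is a constant. The minimax regret is the least worst-case regret over a class, where the worst case includes the choice of $\mathcal Z$.

**Theorem 5.1 (Recurring states).** Let $m\ge2$, $1\le k\le m$ and $\zeta N\ge k^2m^2$. Under Assumption 1, the minimax regret is
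$$\tilde\Theta\big(m\sqrt N\,\zeta^{-1/6}+\sqrt{kmN/\zeta}\big)$$
with selective judging, and $\tilde\Theta(m\sqrt{N/\zeta})$ with uniform judging. The lower bound for uniform judging also applies to selective algorithms that take at most $B/m^2$ labels on each pair.

The sixth-root term dominates when $\zeta\ge(k/m)^{3/2}$. In that range, dividing the label budget by 64 doubles the rate, whereas under uniform judging it multiplies the rate by eight. For smaller $\zeta$, selection gains a factor $\sqrt{m/k}$. The last claim concerns the equal allocation behind confidence-budget matching (Efroni et al., 2021). It shows that labeling every pair until it reaches a common confidence width cannot achieve the gain.

**Theorem 5.2 (Lipschitz risks).** Fix $k$, $p$ and $c_0$, let $D=2p+2$, and let $\zeta N\ge1$. Under Assumption 2, the minimax regret is
$$\tilde\Theta\Big(N^{1-\frac1D}\,\zeta^{-\frac1{D(D+1)}}+N(\zeta N)^{-\frac1{p+2}}\Big)$$
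with selective judging, and $\tilde\Theta(N^{1-1/D}\zeta^{-1/D})$ with uniform judging.

When traffic is plentiful, $B$ chosen labels give per-request regret $\tilde\Theta(B^{-1/(p+2)})$, while $B$ random labels give $\tilde\Theta(B^{-1/(2p+2)})$. Selection thus replaces the dimension of the pair space by that of the state space.

**Corollary 5.3 (Priced labels).** In the setting of Theorem 5.2, remove the budget and add $1$ to the regret for each label. The minimax regret is $\tilde\Theta(N^{D^2/(D^2+D+1)})$ with selective judging. With uniform judging at the best rate, it is $\tilde\Theta(N^{D/(D+1)})$.

For $p=1$, the exponent is $3/4$ with free labels, $16/21$ with priced selective labels and $4/5$ with priced uniform labels. Proofs for this section are in Appendix C.

## 6 Conclusion

The factor $\zeta^{-1/2}$ in the regret of multi-turn semantic caching is tight for random judging. With the same budget, choosing what to judge reduces it to $\zeta^{-1/6}$ until the cost of routing with the final cache dominates, and no algorithm does better. Our results leave open the logarithmic factors, budgets below $k^2m^2$, and the best rates for polynomial-time algorithms when $k$ is large.

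## A Proofs for Section 3

In all appendices, $\zeta':=1$ under selective judging and $\zeta':=\zeta$ under uniform judging. We analyze PE-SC without stopping it at round $N$, and restore the horizon in Section A.4.

Write $H:=\log_2(1/\epsilon)$, $R_{ij}:=\rho(z_i,z_j)$, $R_{i0}:=c(z_i)$ and $g_M(i):=\min_{j\in M\cup\{0\}}R_{ij}$. Within a call to Eliminate, define the residual
$$r^h_M(i):=\big(g_M(i)-\hat g^h_M(i)\big)\,\mathbf 1\{i\text{ is live for }M\text{ after level }h\},$$
so that $r^0_M=g_M$.

### A.1 Lengths of the Stages

**Lemma A.1.** (a) The draws in Line 2 of Algorithm 1 are i.i.d. with law $w$. The number $J$ of conversations they use satisfies $\mathbb E[T]\,\mathbb E[J]=T_{\max}m\Lambda/\eta^2$.

(b) The number $J$ of conversations in level $h$ of a call satisfies
$$\mathbb E[T]\,\mathbb E[J]\le\frac{e_h}{\zeta'\eta}\,m(m+1)(s_h+T_{\max}).$$

*Proof.* (a) A conversation yields cell $i$ with probability $\mathbb E[T]w_i/T_{\max}$, independently of the past.

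(b) By induction, earlier stages end almost surely. Each panel is resampled from the previous one, so $\mathbb E\,Q_h=w$.

Call a request *useful* if its cell lies in $\operatorname{supp}Q_h$ and was pending for the installed cache when the conversation began. Under uniform judging, also require that its observation is revealed. A useful request goes to a block that was incomplete when the conversation began. Hence each block receives at most $s_h+T_{\max}$ useful requests. Each cell meets at most $m+1$ blocks, so
$$\Psi:=\sum_{i:w_i>0}\frac{Q_h(i)}{w_i}\,\#\{\text{useful requests in }V_i\}$$
satisfies $\mathbb E\Psi\le m(m+1)(s_h+T_{\max})$.

A conversation visits $V_i$ on average $\mathbb E[T]w_i$ times, and the pending cells have $Q_h$-mass above $\eta/e_h$. Given the past, each conversation in the level therefore adds at least $\zeta'\mathbb E[T]\eta/e_h$ to $\Psi$ in expectation. Summing over conversations proves the claim. ∎

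### A.2 Concentration

**Lemma A.2.** With probability at least $1-1/N$, the following hold for all $\eta$, both calls and all levels.

1. $|Q_0[f]-w[f]|\le\eta$ for all $f\in[0,1]^m$.
2. If $i$ is live for $M$ after level $h\ge0$, then $O_M(i)$ contains an option attaining $g_M(i)$, we have $|\hat g^h_M(i)-g_M(i)|\le2e_h$, and $R_{ij}\le g_M(i)+8e_h$ for all $j\in O_M(i)$.
3. $|Q_h[r^{h-1}_M]-Q_{h-1}[r^{h-1}_M]|\le4\eta$ for every $M$ that enters level $h$.

*Proof.* For item 1, apply Hoeffding's inequality to each of the $2^m$ sets of cells. For each $\eta$, the failure probability is at most $2^me^{-2m\Lambda}\le e^{-\Lambda}$.

For item 2, note that the blocks of level $h$ come from an $e_h$-partition. Every observation in the block of $(i,j)$ thus has conditional mean within $e_h$ of $R_{ij}$. Whether an observation is recorded is decided before it is seen. By the Azuma–Hoeffding inequality, the probability that a given block is completed and has $|\hat R^h_{ij}-R_{ij}|>2e_h$ for one of its pairs is at most $2e^{-2\Lambda}$.

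Suppose this never happens. Item 2 is trivial for $h=0$. If an optimal option $j^*$ is shortlisted before level $h$ and $i$ stays live, then $|\hat g^h_M(i)-g_M(i)|\le2e_h$. Hence $\hat R^h_{ij^*}\le\hat g^h_M(i)+4e_h$, and $j^*$ is kept. Every kept $j$ has $R_{ij}\le\hat g^h_M(i)+6e_h\le g_M(i)+8e_h$.

Item 3 is trivial at full levels. At other levels, $r^{h-1}_M$ is determined before $Q_h$ is drawn. Clip it to $[-4e_h,4e_h]$, which changes nothing when item 2 holds. Hoeffding's inequality gives failure probability at most $2\exp(-q_h\eta^2/(2e_h^2))=2e^{-2k\Lambda}$ for each of at most $(m+1)^k$ caches.

There are at most $2H^2$ levels in all, each with at most $2m^2$ blocks. The total failure probability is at most $11H^2m^2e^{-\Lambda}\le1/N$. ∎

### A.3 Excess of the Policies Used

**Lemma A.3.** On the event of Lemma A.2, in either call, every cache that survives level $h\ge0$ has excess $O(H\max\{e_h,\tau\})$ with any shortlisted routing. In particular, Line 4 of Algorithm 1 returns a policy with excess $O(H\eta)$.

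*Proof.* *Step 1: scores.* For every cell,
$$r^{h-1}_M=(\hat g^h_M-\hat g^{h-1}_M)+r^h_M+r^{h-1}_M\,\mathbf 1\{\text{retired at level }h\}.$$
Cells retired at level $h$ have $Q_h$-mass at most $\eta/e_h$, and $|r^{h-1}_M|\le4e_h$. The last term thus contributes at most $4\eta$ in absolute value under $Q_h$. With item 3,
$$\big|Q_{h-1}[r^{h-1}_M]-Q_h[\hat g^h_M-\hat g^{h-1}_M]-Q_h[r^h_M]\big|\le8\eta.$$
Summing over levels and using $|r^h_M|\le2e_h$ gives $|Q_0[g_M]-\widehat{\mathcal L}_h(M)|\le\delta_h$.

So in the first call a minimizer of $Q_0[g_M]$ is never removed, and every survivor of level $h$ is within $4\delta_h=O(He_h)$ of the minimum. The single cache of the second call is within $O(H\eta)$ of it.

*Step 2: routing.* Let $h'$ be the last full level up to $h$, or $0$ if there is none. Then $e_{h'}=\max\{e_h,\tau\}$. On cells that are live after level $h'$, each shortlisted option loses at most $8e_{h'}$ against $g_M$. Cells retired at a level $l\le h'$ have $Q_0$-mass at most $\eta/e_l$ and lose at most $8e_{l-1}=16e_l$. The routing loss under $Q_0$ is therefore at most $8e_{h'}+16H\eta$.

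*Step 3: the true law.* Replacing states by representatives changes each loss by at most $\epsilon\le\eta$. This applies both to $\pi$ and to any comparator cache. With item 1,
$$\Delta(\pi)\le\sum_iQ_0(i)R_{i,\pi(i)}-\min_{M}Q_0[g_M]+4\eta.$$
Steps 1 and 2 bound the right side as claimed. ∎

### A.4 Proof of Theorem 3.1

*Labels.* A full level of the first call has $e_h\ge a$ and takes at most $m'^2s_h\le\Lambda m'^2/a^2$ labels. Any other level of that call takes at most $q_hms_h=4km\Lambda^2/\eta^2$. A level of the second call takes at most $kms_h\le km\Lambda/\eta^2$. Sum over at most $2H^2$ levels.

*Insertions.* Each iteration in Line 3 of Algorithm 2 completes a block. There are thus $O(H^2m^2)$ cache changes, each costing at most $k$.

*Serving.* Conversation $j$ is served by a policy $\pi_j$ fixed before it starts. Let conversation $J_N\le N$ contain round $N$. The event $\{j\le J_N\}$ is determined by earlier conversations, so the serving regret is at most
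$$T_{\max}+\mathbb E[T]\;\mathbb E\sum_{j\le J_N}\Delta(\pi_j).$$
The failure of Lemma A.2 contributes at most $T_{\max}$. Otherwise, multiply the length of each stage (Lemma A.1) by its excess (Lemma A.3).

- Line 2 of Algorithm 1 runs at excess $O(H\eta)$ and contributes $\tilde O(T_{\max}m/\epsilon)$.
- Line 5 of Algorithm 1 contributes $O(H\epsilon(N+T_{\max}))$, since $\mathbb E[T]\mathbb E[J_N]\le N+T_{\max}$.
- Level $h$ uses survivors of level $h-1$ and contributes
$$\tilde O\Big(\frac{m^2e_h}{\zeta'\eta}\big(e_h^{-2}+T_{\max}\big)\max\{e_h,\tau\}\Big)=\tilde O\Big(\frac{m^2}{\zeta'}\Big(\frac\tau{\eta^2}+\frac{T_{\max}}\eta\Big)\Big).$$

Finally, $\tau\le\max\{a,\eta\}$ and $\epsilon\le\min\{a,\eta\}$ give $\tau/\eta^2\le a/\epsilon^2$. ∎

## B Proofs for Section 4

Given its random seed and the past, an algorithm determines a policy $\pi_n$ before round $n$. Requests here are independent, so $\mathrm{Reg}(N)\ge\mathbb E\sum_n\Delta(\pi_n)$. It suffices to bound this sum under a prior on instances.

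We use one standard fact. Suppose two instances differ only in that some risks are $\frac12+x$ in one and $\frac12-x$ in the other, in either order, with $0<x\le1/16$. A label on such a pair has KL divergence $2x\ln\frac{1+2x}{1-2x}\le10x^2$. By the chain rule and Pinsker's inequality, the laws of the two transcripts satisfy
$$\mathrm{TV}^2\le5x^2\,\mathbb E[\text{number of labels on these pairs}],\tag{1}$$
with the expectation under either instance. By convexity, (1) remains true when the other parameters are drawn from a common prior.

### B.1 Proof of Theorem 4.1

*Step 1: values of caches.* Relative to always calling the LLM, each anchor $v_t$ with $t<k$ saves $1/(8k)$. A single source $u_j$ saves $a/8+b\bar\xi_j/4$, where $\bar\xi_j:=\frac1K\sum_i\max\{\xi_{ij},0\}$. Any set of sources saves at most $(a+b)/4\le1/(32k)$. No other item saves anything.

The optimal cache therefore consists of $v_1,\dots,v_{k-1}$ and a source with the largest $\bar\xi_j$. A policy holding $d\ge2$ sources has
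$$\Delta(\pi)\ge\frac{d-1}{8k}-\frac1{32k}\ge\frac d{32k}\ge\frac{da}2.\tag{2}$$

*Step 2: priors.* Lemma 1 of Cai and Low (2011) and the estimate following it give, for each even $L$, symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0=\frac{2\beta_*+o(1)}L,\qquad\beta_*\approx0.28.$$
Let $L$ be the least even integer with $2^L\ge16K$, and write this difference as $8\kappa$. By symmetry, the means of $\max\{t,0\}$ differ by $4\kappa$, and $\kappa\asymp1/\ln K$ for large $K$. Take $K_0\ge8$ so large that this holds and $Ke^{-2K\kappa^2}\le1/8$ for $K\ge K_0$.

Under $\mathbb P_0$, all parameters are independent, the signs are uniform, and $\xi_{ij}\sim\nu_0$. The prior $\mathbb P_j$ differs only in that $\xi_{1j},\dots,\xi_{Kj}\sim\nu_1$.

*Step 3: few labels per pair reveal almost nothing.* Let $s:=\lfloor L/(44b^2)\rfloor$. Since $b\le1/16$ and $L\ge4$, we have $s\ge L$ and $s\ge1/(16b^2)$.

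Encode $s$ labels of one probe pair as $\chi_t=1-2Y_t\in\{\pm1\}$. Given $\xi$, their density relative to the uniform law is
$$\prod_{t\le s}(1+2b\xi\chi_t)=\sum_{I\subseteq[s]}(2b\xi)^{|I|}\prod_{t\in I}\chi_t.$$
Average over $\nu_0$ and over $\nu_1$. The terms with $|I|\le L$ agree. By orthonormality, the squared $L^2$ distance between the two mixtures is at most
$$4\sum_{d>L}\binom sd(4b^2)^d\le4\sum_{d>L}\Big(\frac{4esb^2}L\Big)^d\le4\sum_{d>L}4^{-d}=\tfrac43\,4^{-L}.$$
Their total variation distance is thus at most $2^{-L}$. Over all $K$ probe pairs of one source, it is at most $1/16$.

*Step 4: a short search misses the best source.* Set
$$n_0:=\min\{\lfloor Ks/(2\zeta')\rfloor,\ \lceil N/2\rceil\}.$$
For the algorithms with a per-pair limit in part (b), set $n_0:=\lceil N/2\rceil$ instead. Let $N_j$ count the rounds in which $u_j$ is cached, call the first $n_0$ of them *early* for $u_j$, and let $S:=\sum_j\min\{N_j,n_0\}$. We claim that
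$$\mathbb E_0S<n_0K/2\quad\Longrightarrow\quad\mathrm{Reg}(N)\ge Nb\kappa/16\text{ on some instance}.\tag{3}$$

Caches are fixed before requests arrive. The number of labels on $(y_i,u_j)$ in early rounds is therefore dominated by $\mathrm{Bin}(n_0,\zeta'/(4K))$. With the first choice of $n_0$, this has mean at most $s/8$ and exceeds $s$ with probability at most $(e/8)^s\le2^{-L}$. Under the per-pair limit, the count never exceeds $s$.

If $\mathbb E_0S<n_0K/2$, some $j$ has $\mathbb P_0(N_j<n_0)>1/2$. Let $A$ be the event that $N_j<n_0$ and no pair $(y_i,u_j)$ receives more than $s$ labels. A union bound over probes gives $\mathbb P_0(A)\ge7/16$.

View the labels of each pair as read from a sequence drawn in advance. Deciding whether $A$ occurs requires only the first $s$ entries for the pairs $(y_i,u_j)$, together with independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_j$. Step 3 gives $\mathbb P_j(A)\ge3/8$.

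By Hoeffding's inequality, with $\mathbb P_j$-probability at least $7/8$ we have $\bar\xi_j\ge\bar\xi_{j'}+2\kappa$ for all $j'\ne j$. By Step 1, every policy without $u_j$ then has excess at least $b\kappa/2$. On $A$, at least $N/2$ rounds use such a policy. Both events hold with probability at least $1/4$, which proves (3).

It remains to treat the case $\mathbb E_0S\ge n_0K/2$.

*Step 5: a long search misroutes the twins (part (a)).* Suppose a policy holds $u_j$ with $j\in G$. For each $l$, say that it *guesses* $\sigma_{l,G}=+1$ at $u_j$ if it serves $x_{l,+}$ with $u_j$, and guesses $-1$ otherwise.

If the policy holds one source, each wrong guess loses at least $a$ on a separate state of mass $1/(8K')$. If it holds $d\ge2$ sources, it makes $dK'$ guesses and (2) applies. In both cases,
$$\Delta(\pi)\ge\frac a{8K'}\,\#\{\text{wrong guesses}\}.\tag{4}$$

Fix $(l,G)$. Let $X^\pm$ count the pairs of a source in $G$ and one of its early rounds at which the guess differs from $\pm1$. Then
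$$X^++X^-=\sum_{j\in G}\min\{N_j,n_0\}\le n_0K/K'.$$
Let $\mathrm{TV}_{l,G}$ be the distance between the transcript laws under $\mathbb P_0$ given $\sigma_{l,G}=+1$ and given $\sigma_{l,G}=-1$. The unconditional law is their midpoint, so
$$\mathbb E_0X^{\sigma_{l,G}}\ge\tfrac12\,\mathbb E_0[X^++X^-]-\frac{n_0K}{2K'}\,\mathrm{TV}_{l,G}.$$
Each label involves at most one of the $K'^2$ signs. By (1), Cauchy–Schwarz and the budget,
$$\sum_{l,G}\mathrm{TV}_{l,G}\le K'\sqrt{5a^2B}\le K'^2/4.$$
Summing over $(l,G)$ and using (4),
$$\mathbb E_0\sum_n\Delta(\pi_n)\ge\frac a{16}\Big(\mathbb E_0S-\frac{n_0K}4\Big)\ge\frac{a\,n_0K}{64}.$$
Here $n_0K\ge\min\{K^2/(64b^2),\,NK/2\}$ and $a\ge b$. Together with (3), this proves (a).

*Step 6: a long search overfills the cache (part (b)).* In both cases of (b), $n_0K\ge4N$. Indeed $\lceil N/2\rceil K\ge4N$, and under uniform judging
$$\lfloor Ks/(2\zeta)\rfloor K\ge K^2/(64\zeta b^2)\ge4N.$$
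So $\mathbb E_0S\ge2N$. Rounds with one source add at most $N$ to $S$ in total, and (2) gives $S\le N+\frac2a\sum_n\Delta(\pi_n)$. Hence $\mathbb E_0\sum_n\Delta(\pi_n)\ge aN/2\ge bN/2$. Together with (3), this proves (b). ∎

### B.2 Proof of Lemma 4.2

Take $T\equiv1$, $c\equiv1/2$ and Bernoulli labels. There are $k'$ sources $u_j$ and $K$ probes $y_i$, each family uniform with mass $1/2$. Set $\rho(y_i,u_j)=\frac12+b$ and all other risks to $1$. Then, independently for each probe and with probability $1/2$, lower its risk to $\frac12-b$ at one uniformly chosen source. The cache of all sources is optimal at every state.

Fix $i$. Let $\mathbb E^{(j)}$ condition on source $j$ being lowered for $y_i$, and $\mathbb E^{(0)}$ on none being lowered. Let $\mathrm{TV}_{ij}$ be the distance between the two transcript laws. Let $X_j$ count the rounds whose policy routes $y_i$ to $u_j$. The regret due to $y_i$ is at least
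$$\frac b{4K}\Big[\sum_j\mathbb E^{(0)}X_j+\frac1{k'}\sum_j\big(N-\mathbb E^{(j)}X_j\big)\Big]\ge\frac{bN}{4K}\Big[1-\frac1{k'}\sum_j\mathrm{TV}_{ij}\Big].$$
If $B_{ij}$ counts the labels on $(y_i,u_j)$, then (1) gives $\mathrm{TV}_{ij}^2\le5b^2\mathbb E^{(0)}B_{ij}\le10b^2\mathbb EB_{ij}$. The average of $\mathrm{TV}_{ij}$ over all pairs is thus at most $\sqrt{10b^2B/(k'K)}\le1/2$. Sum over $i$. ∎

## C Proofs for Section 5

### C.1 Upper Bounds in Theorems 5.1 and 5.2

Under Assumption 1, singletons form an $\eta$-partition of size $m(\eta)\le m$ for every $\eta$. Set $D=2$, $a_0=m/\sqrt B$ and $\epsilon_1=\sqrt{km/B}$.

Under Assumption 2, a maximal set of points more than $r$ apart has at most $2^p/(c_0r^p)$ elements, because the balls of radius $r/2$ around them are disjoint. Take the Voronoi cells of such a set for $r=\epsilon/8$. Merge cells whose centers have the same nearest point in such a set for $r=a/8$. The diameters are at most $\epsilon/4$ before merging and $a/2$ after. This gives nested $\epsilon$- and $a$-partitions with sizes $m(\eta)=O(\eta^{-p})$. Set $a_0=B^{-1/D}$ and $\epsilon_1=B^{-1/(p+2)}$.

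In both cases $\epsilon_1\le a_0\le1$ and $k=O(1/a_0)$. Moreover,
$$\frac{m(\eta)^2}{\eta^2}=O\big(B(a_0/\eta)^D\big),\qquad\frac{k\,m(\eta)}{\eta^2}=O\big(B(\epsilon_1/\eta)^2\big)\ \text{ for }\eta\ge\epsilon_1.\tag{5}$$

*Selective judging.* Let $\epsilon_0:=\max\{a_0\zeta^{1/(D+1)},\epsilon_1\}$. The claimed rate is $N\epsilon_0$. For a sufficiently large polylogarithmic factor $\lambda$, round $\lambda a_0$ and $\lambda\epsilon_0$ up to powers of two $a$ and $\epsilon$. If $\epsilon\ge1$, always calling the LLM suffices. If only $a>1$, use $a=1$ and the one-cell partition.

By Theorem 3.1 and (5), PE-SC requests $\tilde O(B/\lambda^2)\le B$ labels. Since $\epsilon^{D+1}\ge\lambda^{D+1}a_0^{D+1}\zeta$ and $a\le2\lambda a_0$,
$$\frac{a\,m(\epsilon)^2}{\epsilon^2}=O\Big(\frac{Ba\,a_0^D}{\epsilon^D}\Big)=O(B\epsilon/\zeta)=O(N\epsilon).$$
The last two terms of Theorem 3.1 are $\tilde O$ of this one, because $a\ge\epsilon$ and $k=\tilde O(1/\epsilon)$.

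*Uniform judging.* Take $a=\epsilon\asymp a_0$. Then (5) gives $m(\epsilon)^2/(\zeta\epsilon)=O(N\epsilon)$, so the regret is $\tilde O(Na_0)$. ∎

### C.2 Lower Bounds in Theorem 5.1

Apply Lemma 4.2 with $K=\lfloor m/2\rfloor$, $k'=\min\{k,K\}$ and $b=\sqrt{k'K/B}/16$. This gives $\Omega(N\sqrt{km/B})$. If $k>m/2$ or $m<8K_0$, the bound is already $\Omega(Nm/\sqrt B)$ and all claims follow.

Otherwise take $K=K'=\lfloor m/8\rfloor$ and $a=K/(16\sqrt B)$. The instances have $4K+k\le m$ states, and $B\ge k^2m^2$ gives $a\le1/(16k)$.

For selective judging take $b=a\zeta^{1/3}$. Then $aK^2/b^2=256Nb$, and Theorem 4.1(a) gives $\Omega(m\sqrt N\zeta^{-1/6}/\log m)$.

For the other two claims take $b=a$, and note that $1/(16b^2)\ge B/m^2$. Theorem 4.1(b) gives $\Omega(m\sqrt{N/\zeta}/\log m)$. ∎

### C.3 Lower Bounds in Theorem 5.2

*Embedding.* For powers of two $b\le a\le1/16$, let
$$X(a,b):=\{4at+2bt':\ t,t'\in\mathbb Z,\ 0\le t<1/(4a),\ 0\le t'<a/b\}^p.$$
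This set has $K=(4b)^{-p}$ points, pairwise at least $2b$ apart. The values of $t$ divide it into $K'=(4a)^{-p}$ equal clusters, pairwise at least $2a$ apart.

Place the sources on a copy of $X(a,b)$, with clusters as groups, and the probes on another copy. Place the twins of each sign on a copy of $X(a,a)$, and each anchor at a single point. Keep all these pieces at distance at least $1$ from each other.

Changing a probe, or a source within its group, changes a risk by at most $2b$. Changing a twin within its piece, or the group of a source, changes it by at most $2a$. Any change between pieces is at most $1$, and the remaining changes are zero. Thus $\rho$ is 1-Lipschitz in each argument.

*Lower mass.* In one coordinate, an interval of radius $r\le1$ around a grid point contains at least a fraction $r/2$ of the points. For $r\le8a$, the point's own cluster supplies a fraction at least $\min\{4a,2r\}$. For $r>8a$, the interval contains every cluster whose index differs by at most $r/(8a)$.

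A ball of radius $r$ contains a cube of half-side $r/\sqrt p$, and every piece has mass at least $1/(8k)$. So Assumption 2 holds.

*Parameters.* Take $a\asymp B^{-1/D}$, with a constant small enough that $a\le1/(16k)$, $K'\ge K_0$ and $B\le(K'/(16a))^2$. With $b=a$, Theorem 4.1(b) gives the bound for uniform judging.

For selective judging take $b\asymp a\zeta^{1/(D+1)}$ with $b\le a$. Then $b^{D+1}\asymp a/N$, so $aK^2/b^2\asymp ab^{-D}\asymp Nb$. Theorem 4.1(a) gives $\Omega(Nb/\log N)$, which is the first term.

For the second term, use the instances of Lemma 4.2 with $k'=1$. Place the probes on $X(b,b)$ and the source at distance at least $1$ from them. Assumption 2 holds as above, and the budget condition allows $b\asymp B^{-1/(p+2)}$. ∎

### C.4 Proof of Corollary 5.3

Let $B_*:=N^{D^2/(D^2+D+1)}$. At $\zeta=B_*/N$, the first term in Theorem 5.2 equals $B_*$. The second is at most $B_*$, because
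$$\frac{D^2}{D^2+D+1}>\frac{D-1}D\ge\frac{p+2}{p+3}.$$
This proves the selective upper bound.

For the lower bound, consider the hard instances for budget $B_*$. They are single-turn, so regret before label charges is nonnegative. If an algorithm takes more than $B_*$ labels in expectation on one of them, its priced regret exceeds $B_*$. Otherwise Section C.3 gives $\tilde\Omega(B_*)$.

For uniform judging let $B_u:=N^{D/(D+1)}$. The rate $\zeta=B_u/N$ achieves $\tilde O(B_u)$. If $\zeta N\le B_u$, Theorem 4.1(b) on the instances for budget $B_u$ gives $\tilde\Omega(B_u)$. If $\zeta N>B_u$, take one state with $c=1/2$ and $\rho=0$. Each round then costs at least $\min\{\zeta,1/2\}$ in expectation, for a total of at least $B_u/2$. ∎
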